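\documentclass[]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ebar}{\overline{E}}

\title{A short proof of the limiting shape of the ABC posterior when summary
statistics converge at heterogeneous rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Approximate Bayesian computation (ABC) is designed for models that are easy to
simulate but whose likelihood cannot be evaluated. In its accept/reject form
\citep{tavare,pritchard}, a parameter drawn from the prior is retained when the
summary statistics of a data set simulated from it fall within a tolerance
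$\epsilon_n$ of the observed ones.

The large-sample shape of the resulting posterior depends on how $\epsilon_n$
compares with the fluctuations of the summaries. When the tolerance dominates
all of them, the limit is uniform on an ellipsoid \citep{frazier,lifearnhead}.
\citet{liwhite} study summaries that satisfy central limit theorems at different
rates. \citet[Theorem 3.2]{lawless} allow some summaries to fluctuate much less
than $\epsilon_n$ and others much more, and obtain a limiting density
proportional to $(1-\norm{Gu}^2)_+^{R/2}$ for $u=(\theta-\theta_0)/\epsilon_n$.
Theirs is the only proof of this result that we know. It requires a separate
consistency theorem and three lemmas, divides a neighbourhood of $\theta_0$ into
four zones, and cuts the innermost zone into geometric slices.

The difficulty is that the slow summaries match only with a small probability,
of order $L_n$, so that every error term has to be negligible relative to $L_n$.
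In this note we obtain the factor $L_n$ from the \emph{observed} data. If the
simulated data are held fixed, the chance that the observed slow summaries land
next to the simulated ones is $O(L_n)$, whichever parameter was used in the
simulation. After averaging over the observed data, each error term is therefore
at most a multiple of $L_n$ times a tail probability of the fast summaries. The
theorem then follows by dominated convergence. Consistency and the acceptance
rate come out as consequences, and the two rate conditions involving $L_n$ in
\citet{lawless} are not needed.

Averaging a posterior numerator over the data is a classical device
\citep{schwartz,ggv}; see \citet{marin} for posteriors based on summary
statistics. Our contribution is to combine it with the small-ball estimate for
the observed slow summaries. From \citet{lawless} we keep the bracketing of the
acceptance event between two balls and the final normalisation. The triangle
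inequality argument for distant parameters is standard in ABC and is also used
there.

One hypothesis of the original theorem needs a correction. Its conditional tail
bound is stated for bounded conditioning values, but its proof applies the bound
at unbounded ones. Read literally, the theorem is false
(Example~\ref{ex}). We prove it under a condition implied by the bound in the
form in which it is used, and we also characterise the cases in which the
literal statement holds.

Section~\ref{sec:background} gives the assumptions and compares them with the
original ones. Section~\ref{sec:main} states the results, and
Section~\ref{sec:discussion} comments on the method. The proofs, which use none
of the results cited above, are in the appendix.

\section{Background}\label{sec:background}

The data $y\in\mathbb R^n$ have law $P_{\theta_0}$, where $\theta_0$ is an
interior point of $\Theta\subset\mathbb R^d$. The prior has density $\pi$, the
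summary is $\eta:\mathbb R^n\to\mathbb R^k$, norms are Euclidean, and
$\epsilon_n\to0$. Simulated data $z\sim P_\theta$ are independent of $y$, and
$P_\theta(\cdot)$ refers to $z$ with $y$ held fixed. The ABC likelihood, the
acceptance rate and the ABC posterior are
\[
p_n(\theta)=P_\theta\bigl(\norm{\eta(z)-\eta(y)}\le\epsilon_n\bigr),\qquad
\alpha_n=\int\pi(\theta)p_n(\theta)\,d\theta,\qquad
\pi_{\epsilon_n}(\theta\mid\eta(y))=\frac{\pi(\theta)p_n(\theta)}{\alpha_n}.
\]
The posterior may be defined arbitrarily when $\alpha_n=0$.

\begin{assumption}\label{a1}
There are a Lipschitz map $b:\Theta\to\mathbb R^k$ and matrices
$D_n=\operatorname{diag}(v_{n,1},\dots,v_{n,k})$, with
$0<v_{n,1}\le\dots\le v_{n,k}$, such that
$Z_n(\theta)=D_n(\eta(z)-b(\theta))$ is $O_P(1)$ under $P_\theta$. For some
$1\le k_0<k$, the rates $v_n=v_{n,k_0}$ and $w_n=v_{n,k_0+1}$ satisfy
$v_n\epsilon_n\to0$ and $w_n\epsilon_n\to\infty$.
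\end{assumption}

The subscript $(1)$ selects the first $k_0$ (slow) coordinates of a vector and
$(2)$ the remaining (fast) ones. With $D_{n,1}$ the slow block of $D_n$, put
$T_n(\cdot)=D_{n,1}(\eta_{(1)}(\cdot)-b_{(1)}(\theta_0))$, so that
\begin{equation}\label{shift}
T_n(z)=Z_{n,(1)}(\theta)+D_{n,1}\bigl(b_{(1)}(\theta)-b_{(1)}(\theta_0)\bigr).
\end{equation}

\begin{assumption}\label{a2}
(a) The map $b_{(2)}$ is differentiable at $\theta_0$, and
$G=\nabla b_{(2)}(\theta_0)$ has rank $d$.
(b) The prior density is continuous and positive at $\theta_0$, and
$\inf_{\norm{\theta-\theta_0}\ge r}\norm{b_{(2)}(\theta)-b_{(2)}(\theta_0)}>0$
for every $r>0$.
\end{assumption}

\begin{assumption}\label{a3}
There are $\delta,R>0$, a positive sequence $L_n\to0$ and a bounded Lipschitz
function $\gamma:\mathbb R^{k_0}\to(0,\infty)$ such that, for each $t\in(0,1]$,
\[
P_\theta\bigl(\norm{D_{n,1}^{-1}(Z_{n,(1)}(\theta)-m)}<t\epsilon_n\bigr)
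=L_nt^R\bigl(\gamma(m)+o(1)\bigr),
\]
uniformly over $\norm{\theta-\theta_0}\le\delta$ and over $m$ in any bounded
set.
\end{assumption}

We take $\delta$ small enough that the ball $\norm{\theta-\theta_0}\le\delta$
lies in $\Theta$ and $\pi$ is bounded on it.

\begin{assumption}\label{a4}
There are $\kappa>d$, $x_0>0$ and a function $c$ with
$\int c(\theta)\pi(\theta)\,d\theta<\infty$ such that
$P_\theta(\norm{Z_{n,(2)}(\theta)}>x)\le c(\theta)x^{-\kappa}$ for all $n$, all
$\theta\in\Theta$ and all $x>x_0$.
\end{assumption}

\begin{assumption}\label{a5}
There are radii $\delta_n\le\delta$ with $\delta_n/\epsilon_n\to\infty$ and the
following properties.
\begin{itemize}
\item[(a)] For every $M>0$ there are $C>0$, $\kappa'>d$ and a positive sequence
$x_n=o(w_n\epsilon_n)$ such that, for $n$ large, $x\ge x_n$ and
$\norm{\theta-\theta_0}\le\delta_n$,
\[
P_\theta\bigl(\norm{Z_{n,(2)}(\theta)}>x,\ \norm{T_n(z)}\le M\bigr)
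\le Cx^{-\kappa'}.
\]
\item[(b)] With $\kappa$ as in Assumption~\ref{a4},
$(w_n\delta_n)^{-\kappa}=o(\epsilon_n^d)$.
\end{itemize}
\end{assumption}

The main case is $\delta_n=\delta$. Part (b) is then automatic, because
$w_n^{-\kappa}\epsilon_n^{-d}=(w_n\epsilon_n)^{-\kappa}\epsilon_n^{\kappa-d}\to0$.

\begin{remark}\label{rem1}
Assumptions \ref{a1}, \ref{a2}(a), \ref{a3} and \ref{a4} are those of
\citet{lawless}, with a rate condition removed from the last. Their tail bounds
are written coordinatewise, which changes only the constants.
Assumption~\ref{a2}(b) is tacit in their paper, where the prior is treated as
locally constant and concentration of $b_{(2)}(\theta)$ is converted into
concentration of $\theta$. Neither half of it can be omitted. A prior that
vanishes on one side of $\theta_0$ gives a posterior that vanishes there too. If
$P_\theta=P_{-\theta}$ and the prior is symmetric, the posterior puts as much
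mass near $-\theta_0$ as near $\theta_0$.
\end{remark}

\begin{remark}\label{rem2}
In place of Assumption~\ref{a5}, \citet{lawless} require the conditional bound
\begin{equation}\label{cond}
P_\theta\bigl(\norm{Z_{n,(2)}(\theta)}>x\mid Z_{n,(1)}(\theta)=m\bigr)
\le Cx^{-\kappa'}
\end{equation}
for $\norm{m}\le M$ and $\norm{\theta-\theta_0}\le\delta$, the other quantifiers
being as in Assumption~\ref{a5}(a). They also impose
\begin{equation}\label{rates}
w_n^{-\kappa}=o(L_n\epsilon_n^d),\qquad
(v_n/w_n)^{\kappa'-d}(w_n\epsilon_n)^{-d}=o(L_n).
\end{equation}
When they estimate their term $N_3$, however, they apply \eqref{cond} at the
values of $m$ for which $T_n(z)$ is bounded. By \eqref{shift}, these can be of
order $v_n\norm{\theta-\theta_0}$, which need not be bounded.
Assumption~\ref{a5} holds in each of the following cases, without
\eqref{rates}.
\begin{itemize}
\item[(i)] \emph{The bound \eqref{cond} holds in the form in which it is used},
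that is, at the values of $m$ for which $\norm{T_n(z)}\le M$. Take
$\delta_n=\delta$ and integrate over these values.
\item[(ii)] \emph{The bound \eqref{cond} holds as printed, for
$\norm{m}\le M$, and $(v_n/w_n)^\kappa=o(\epsilon_n^d)$.} The second condition
is automatic when $v_n$ is bounded. Take $\delta_n=\delta\wedge v_n^{-1}$ and
let $\ell$ be the Lipschitz constant of $b$. For
$\norm{\theta-\theta_0}\le\delta_n$, \eqref{shift} shows that
$\norm{T_n(z)}\le M$ implies $\norm{Z_{n,(1)}(\theta)}\le M+\ell$. Integrating
\eqref{cond} over $\norm m\le M+\ell$ gives (a), and the second condition gives
(b).
\item[(iii)] \emph{The function $c$ is bounded near $\theta_0$}, a locally
uniform tail bound of the kind assumed by \citet{frazier}. Decrease $\delta$ if
necessary, take $\delta_n=\delta$ and use Assumption~\ref{a4}. No conditional
bound is needed.
\end{itemize}
\end{remark}

\begin{example}\label{ex}
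This example shows that the printed hypotheses do not suffice, even together
with Assumption~\ref{a2}(b). It plays no part in the proofs. Take the uniform
prior on $\Theta=[-1,1]$, $\theta_0=0$, $k=2$, $k_0=1$,
$b(\theta)=(\theta,\theta)$ and, for $n\ge4$,
\[
v_n=n^{11},\qquad \epsilon_n=n^{-12},\qquad w_n=n^{13},\qquad
I_n=[n^{-10},2n^{-10}].
\]
Let $N$ be standard normal, with density $\varphi$, and let $U$ be an
independent uniform variable on $[-1,1]$. Set
$\eta(z)=(\theta+N/v_n,\theta+U/w_n)$, except that for $\theta\in I_n$ the
summary is replaced by $(N/v_n,U/w_n)$, independently and with probability
$1/n$. Thus $Z_n(\theta)=(N,U)$ when no replacement occurs. Otherwise
$Z_n(\theta)=(N-v_n\theta,U-w_n\theta)$, with $v_n\theta\ge n$ and
$|U-w_n\theta|\le3n^3$.

Assumptions \ref{a1} and \ref{a2} are clear. The density of $Z_{n,(1)}(\theta)$
is uniformly within $1/n$ of $\varphi$, so Assumption~\ref{a3} holds with $R=1$,
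$L_n=2/n$ and $\gamma=\varphi$. For $x\ge1$, the event $|Z_{n,(2)}(\theta)|>x$
requires a replacement. Its probability is thus zero for $\theta\notin I_n$, and
at most $n^{-1}(3n^3/x)^2\le13\,\theta^{-1/2}x^{-2}$ for $\theta\in I_n$. This
gives Assumption~\ref{a4} with $\kappa=2$. Given $Z_{n,(1)}(\theta)=m$ with
$|m|\le M$, a replacement has probability at most
$\varphi(n-M)/\varphi(M)\le n^{-6}$ for $n$ large. Hence \eqref{cond} holds as
printed, with right-hand side $9x^{-2}$ and $x_n=1$. The conditions
\eqref{rates} read $n^{-26}=o(n^{-13})$ and $n^{-3}=o(n^{-1})$.

Now write $\eta(y)=(N_0/v_n,U_0/w_n)$ and suppose that $|N_0|\le M$. A replaced
summary is accepted whenever $|N-N_0|\le1/(2n)$. Therefore
$p_n\ge\varphi(M+1)n^{-2}$ on $I_n$, and
$\alpha_n\ge\frac12\varphi(M+1)n^{-12}$. On the other hand
$p_n\le2\varphi(0)/n\le1/n$ everywhere, so
$\int_{|\theta|\le\epsilon_n}\pi p_n\le n^{-13}$. The interval
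$[-\epsilon_n,\epsilon_n]$, which supports the claimed limit, has posterior mass
$O_P(1/n)$.
\end{example}

\section{Main theorems}\label{sec:main}

For $u\in\mathbb R^d$, define
\[
h(u)=\bigl(1-\norm{Gu}^2\bigr)_+^{R/2},\qquad H=\int h(u)\,du .
\]
Since $G$ has rank $d$, the function $h$ has compact support and $0<H<\infty$.
The first result gives the shape of the posterior, in total variation.

\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a5},
\begin{equation}\label{shape}
\int\Bigl|\pi_{\epsilon_n}(\theta\mid\eta(y))
-\frac{1}{H\epsilon_n^d}\,h\Bigl(\frac{\theta-\theta_0}{\epsilon_n}\Bigr)\Bigr|
\,d\theta=o_P(1),
\end{equation}
and $\alpha_n=L_n\epsilon_n^d\,\{\pi(\theta_0)\gamma(T_n(y))H+o_P(1)\}$.
\end{theorem}

By Remark~\ref{rem2}(i), this contains Theorem 3.2 of \citet{lawless} under the
hypotheses that its proof uses. Because $h$ has compact support, \eqref{shape}
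also implies that the posterior is consistent and concentrates at the rate
$\epsilon_n$.

The second result concerns the printed hypotheses. It shows that the escape of
mass seen in Example~\ref{ex} is the only way in which \eqref{shape} can fail
under them.

\begin{theorem}\label{literal}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and that \eqref{cond} holds as
printed. Then \eqref{shape} is true if and only if the set
$\{\norm{\theta-\theta_0}>\delta\wedge v_n^{-1}\}$ has posterior mass $o_P(1)$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The proof uses Assumption~\ref{a3} twice. Applied to the simulated data, it
produces the shape $h$. Applied to the observed data, it supplies the factor
$L_n$ in every error term, for all $\theta\in\Theta$ at once. If one uses the
simulated data alone, this factor is guaranteed only within a distance of order
$1/v_n$ of $\theta_0$. Its absence further out is the reason for the conditions
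\eqref{rates}.

The independence of $y$ and $z$ also does the work of the conditional bound
\eqref{cond}. By Remark~\ref{rem2}(iii), when the tails of the fast summaries
are controlled uniformly near $\theta_0$, the theorem holds under arbitrary
dependence between the slow and fast summaries. Only their two marginal laws
have to be checked. We have not considered the regression adjustment that
\citet{lawless} also study.

\section{Appendix}

\subsection{Statement of the lemma}

Fix $M>0$ and let $\Omega_n=\{y:\norm{D_n(\eta(y)-b(\theta_0))}\le M\}$. For a
function $W$ of $y$, write $\Ebar W=E[\mathbf 1_{\Omega_n}W]$, the expectation
being over $y\sim P_{\theta_0}$. Constants $C$ may depend on $M$ but not on $n$,
$\theta$ or $y$. Set
\[
X=\frac{\norm{\eta_{(1)}(z)-\eta_{(1)}(y)}}{\epsilon_n},\qquad
\xi=\norm{\eta_{(2)}(z)-b_{(2)}(\theta)},\qquad
r_n(\theta,s)=\frac{P_\theta(X\le1,\ \xi>s)}{L_n}.
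\]
Thus $r_n$ measures the chance that the slow summaries match while the fast ones
stray from their limit.

\begin{lemma}\label{lem}
Under Assumptions \ref{a1} and \ref{a3} there is a constant $C$ such that, for
$n$ large, all $\theta\in\Theta$ and all $s\in\mathbb R$,
\[
\Ebar\,r_n(\theta,s)\le
C\,P_\theta\bigl(\norm{Z_{n,(2)}(\theta)}>w_ns,\ \norm{T_n(z)}\le M+1\bigr).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Write $\theta=\theta_0+\epsilon_nu$ and
\[
f_n(u)=\pi(\theta)p_n(\theta)/L_n,\qquad
g_n(u)=\pi(\theta_0)\gamma(T_n(y))h(u),
\]
with $f_n(u)=0$ if $\theta\notin\Theta$. We show that
$\Ebar\int|f_n-g_n|\to0$ and then normalise. Assumption~\ref{a5}(a) is used with
$M+1$ in place of $M$.

\medskip\noindent\emph{Pointwise convergence.}
Let $\psi(x)=(1-\norm x^2)_+^{1/2}$ and
$F=(\eta_{(2)}(z)-\eta_{(2)}(y))/\epsilon_n$. A simulation is accepted when
$X^2+\norm F^2\le1$. For this, $X<\psi(F)$ is sufficient and $X\le\psi(F)$ is
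necessary.

Fix $u\ne0$, so that $\rho=\psi(Gu)<1$. Take $0<\tau<1-\rho$ and put
$t_-=(\rho-\tau)_+$ and $t_+=\rho+\tau$. By Assumption~\ref{a2}(a), and because
$\norm{\eta_{(2)}(y)-b_{(2)}(\theta_0)}\le M/w_n=o(\epsilon_n)$, we have
$\norm{F-Gu}\le\xi/\epsilon_n+o(1)$ uniformly on $\Omega_n$. As $\psi$ is
continuous, there is $\zeta>0$ such that, for $n$ large and $y\in\Omega_n$,
$\xi\le\zeta\epsilon_n$ implies $|\psi(F)-\rho|<\tau$. Hence, on $\Omega_n$,
\[
\frac{P_\theta(X<t_-)}{L_n}-r_n(\theta,\zeta\epsilon_n)
\le\frac{p_n(\theta)}{L_n}\le
\frac{P_\theta(X<t_+)}{L_n}+r_n(\theta,\zeta\epsilon_n).
\]
Apply Assumption~\ref{a3} at
$m=D_{n,1}(\eta_{(1)}(y)-b_{(1)}(\theta))=T_n(y)+O(v_n\epsilon_n)$. It gives
$P_\theta(X<t_\pm)/L_n=t_\pm^R\gamma(T_n(y))+o(1)$ uniformly on $\Omega_n$, the
case $t_-=0$ being trivial. Lemma~\ref{lem} and Assumption~\ref{a5}(a) give
$\Ebar\,r_n(\theta,\zeta\epsilon_n)\le C(\zeta w_n\epsilon_n)^{-\kappa'}\to0$.
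Since $\pi(\theta)\to\pi(\theta_0)$ and $t_-^R\le h(u)\le t_+^R$,
\[
\limsup_n\Ebar|f_n(u)-g_n(u)|\le\pi(\theta_0)\,(t_+^R-t_-^R)\sup\gamma .
\]
Letting $\tau\to0$, we find that $\Ebar|f_n(u)-g_n(u)|\to0$ for every $u\ne0$.

\medskip\noindent\emph{Domination.}
By Assumption~\ref{a2} there is $a>0$ such that
$\norm{b_{(2)}(\theta)-b_{(2)}(\theta_0)}\ge
2a(\norm{\theta-\theta_0}\wedge\delta)$ on $\Theta$. Put $K=3/a$, and let $n$ be
so large that $M/w_n\le\epsilon_n$. For $y\in\Omega_n$, acceptance forces
$X\le1$ and, by the triangle inequality,
$\xi\ge2a(\norm{\theta-\theta_0}\wedge\delta)-2\epsilon_n$. Therefore
\begin{equation}\label{tail}
f_n(u)\le\pi(\theta)\,r_n(\theta,as)\qquad\text{whenever}\quad
K\epsilon_n\le s\le\norm{\theta-\theta_0}\wedge\delta .
\end{equation}
Let $B_n=\{u:\norm u\le\delta_n/\epsilon_n\}$, on which $\pi(\theta)$ is
bounded. For $u\in B_n$ we have $f_n(u)\le Cr_n(\theta,-1)$, so
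$\Ebar f_n(u)\le C$ by Lemma~\ref{lem}. If also $\norm u\ge K$, take
$s=\epsilon_n\norm u$ in \eqref{tail}. Then $aw_ns\ge3w_n\epsilon_n\ge x_n$ for
$n$ large, so Lemma~\ref{lem} and Assumption~\ref{a5}(a) give
\[
\Ebar f_n(u)\le C(aw_n\epsilon_n\norm u)^{-\kappa'}\le C\norm u^{-\kappa'}.
\]
As $g_n\le Ch$, the functions $\mathbf 1_{B_n}\Ebar|f_n-g_n|$ are dominated by
$C(1\wedge\norm u^{-\kappa'})$, which is integrable because $\kappa'>d$. By
Tonelli's theorem and dominated convergence,
\begin{equation}\label{near}
\Ebar\int_{B_n}|f_n-g_n|\,du\to0 .
\end{equation}
Outside $B_n$, the function $g_n$ vanishes for $n$ large. There we take
$s=\delta_n$ in \eqref{tail}, and Lemma~\ref{lem} with Assumptions \ref{a4} and
\ref{a5}(b) gives
\[
\Ebar\int_{B_n^c}f_n\,du\le
C\epsilon_n^{-d}(w_n\delta_n)^{-\kappa}\int c(\theta)\pi(\theta)\,d\theta\to0 .
\]

\medskip\noindent\emph{Normalisation.}
By Assumption~\ref{a1}, $\limsup_nP(y\notin\Omega_n)$ tends to zero as
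$M\to\infty$. Markov's inequality therefore yields $\int|f_n-g_n|=o_P(1)$. Since
$\int f_n=\alpha_n/(L_n\epsilon_n^d)$ and
$\int g_n=\pi(\theta_0)\gamma(T_n(y))H$, this proves the formula for $\alpha_n$.
Moreover $T_n(y)=O_P(1)$ and $\gamma$ is continuous and positive, so
$1/\int g_n=O_P(1)$. Thus $\alpha_n>0$ with probability tending to one, and on
that event the left-hand side of \eqref{shape} equals
\[
\int\Bigl|\frac{f_n}{\int f_n}-\frac{g_n}{\int g_n}\Bigr|\,du
\le\frac{2\int|f_n-g_n|}{\int g_n}=o_P(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{literal}}

\begin{proof}
Let $\delta_n=\delta\wedge v_n^{-1}$. The condition is necessary because $h$ has
compact support and $\delta_n/\epsilon_n\to\infty$. Conversely,
Assumption~\ref{a5}(a) holds for this $\delta_n$ by the argument in
Remark~\ref{rem2}(ii), and the proof of \eqref{near} did not use
Assumption~\ref{a5}(b). Normalising $\mathbf 1_{B_n}f_n$ in place of $f_n$
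proves \eqref{shape} for the posterior conditioned on
$\norm{\theta-\theta_0}\le\delta_n$. If this ball has posterior mass $1-o_P(1)$,
the conditioning changes the posterior by $o_P(1)$ in total variation.
\end{proof}

\subsection{Proof of Lemma \ref{lem}}

\begin{proof}
Let $n$ be so large that $v_n\epsilon_n\le1$. If $y\in\Omega_n$ and $X\le1$,
then $\norm{T_n(z)}\le\norm{T_n(y)}+v_n\epsilon_n\le M+1$. Also, $\xi>s$ implies
$\norm{Z_{n,(2)}(\theta)}>w_ns$. Since $y$ and $z$ are independent, we may
integrate over $y$ first:
\[
L_n\Ebar\,r_n(\theta,s)\le
\int\mathbf 1\bigl\{\norm{Z_{n,(2)}(\theta)}>w_ns,\ \norm{T_n(z)}\le M+1\bigr\}
\,P_{\theta_0}\{y:X\le1\}\,dP_\theta(z).
\]
It remains to show that the inner probability is at most $CL_n$ when
$\norm{T_n(z)}\le M+1$. Cover the closed unit ball of $\mathbb R^{k_0}$ by open
unit balls with centres $e_1,\dots,e_J$ of norm at most one. If $X\le1$, then
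for some $i$,
\[
\norm{D_{n,1}^{-1}(T_n(y)-m_i)}<\epsilon_n,\qquad\text{where}\quad
m_i=T_n(z)+\epsilon_nD_{n,1}e_i,\quad\norm{m_i}\le M+2 .
\]
Now $T_n(y)$ has the law of $Z_{n,(1)}(\theta_0)$. Assumption~\ref{a3}, at
$\theta_0$ and with $t=1$, therefore bounds the inner probability by
$J(1+\sup\gamma)L_n$ for $n$ large, uniformly over these $z$.
\end{proof}

\end{document}
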